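\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textbf{Step #1}}: #2\par\noindent}

\begin{document}

\title{Vanishing Discount and Long Horizon Limits of Multi-Dimensional BSDEs with Oblique Reflection in a Stationary Environment}
\author{Claude}
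\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the obliquely reflected backward stochastic differential equations (RBSDEs) of optimal switching as the discount rate tends to zero or the horizon tends to infinity. The switching costs are positive constants satisfying the strict triangle inequality. The generator $f_i$ is Lipschitz and depends on $y$ as a non-decreasing function of the differences $y^j-y^i$.

Suppose that the generator is convex in $y$, independent of $z$, stationary, ergodic and square integrable. We prove that the differences $Y^i-Y^j$ converge almost surely, as the discount vanishes, to those of a stationary solution of an ergodic RBSDE. No Markov property, mixing or non-degeneracy is assumed, and the ergodic equation may have many solutions. The finite horizon differences converge for all such generators and all stationary square integrable terminal values if and only if the remote past of the filtration is trivial.

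We also treat generators that depend on $z^i$ and are Lipschitz functions of a Gaussian moving average with a sufficiently decaying kernel. For these, the long horizon limit exists without any convexity, and the vanishing discount limit exists if the generator is convex in $(y,z)$ up to a multiple of $|z|^2$.
\end{abstract}

\section{Introduction}
This paper is about the behaviour of the infinite horizon RBSDE of optimal switching when its discount rate tends to zero. For $r>0$, $i\in\I:=\{1,\dots,m\}$ and $0\le t\le T$, the system is
\begin{equation}\label{rbsde}
\begin{cases}
Y^i_t=Y^i_T+\int_t^T\big(f_i(s,Y_s,Z^i_s)-rY^i_s\big)ds+K^i_T-K^i_t-\int_t^TZ^i_s\,dB_s,\\[2pt]
Y^i_t\ge\max_{j\ne i}(Y^j_t-g_{ij}),\\[2pt]
\int_0^T\big\{Y^i_s-\max_{j\ne i}(Y^j_s-g_{ij})\big\}\,dK^i_s=0,\\[2pt]
\lim_{T\to\infty}e^{-rT}Y_T=0.
\end{cases}
\end{equation}
Here $g_{ij}$ is the cost of switching from mode $i$ to mode $j$, and $Y^i$ is the value of the problem started in mode $i$. We write $Y^r$ for the solution. The values are typically of order $1/r$, but the optimal decisions depend only on the bounded differences $Y^{r,i}-Y^{r,j}$. We ask whether these differences converge as $r\to0$. We ask the same question for the undiscounted system on $[0,T]$ as $T\to\infty$. A limit should solve the \emph{ergodic RBSDE}
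\begin{equation}\label{erg}
W^i_t=W^i_T+\int_t^T\big(f_i(s,W_s,Z^i_s)-\ell_s\big)ds+K^i_T-K^i_t-\int_t^TZ^i_s\,dB_s ,
\end{equation}
with the same two reflection conditions. The real process $\ell$ is part of the unknown.

Systems of this type were introduced by Hamad\`ene and Jeanblanc \cite{HJ}. They were solved in finite horizon by Hu and Tang \cite{HT}, Hamad\`ene and Zhang \cite{HZ}, and Chassagneux, Elie and Kharroubi \cite{CEK}. El Asri \cite{E} treated the infinite horizon for generators that do not depend on $(y,z)$. Our starting point is the work of El Asri and Ourkiya \cite{EO}, who consider \eqref{rbsde} with coupled generators driven by a general, non-Markovian process. Their estimates use a large $r$ and data that are integrable over $[0,\infty)$. They therefore do not reach stationary data or small discount rates. A recent Markovian existence theorem without reflection, also with integrable weights, is in \cite{HSW}.

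Ergodic switching has been studied for diffusions by Menaldi, Perthame and Robin \cite{MPR}, and under ambiguity and dissipativity by Bayraktar, Cosso and Pham \cite{BCP}. Ergodic BSDEs go back to Fuhrman, Hu and Tessitore \cite{FHT}. We refer to \cite{HMR} for large time behaviour, to \cite{HLT} for systems, and to \cite{LLT} for path-dependent ergodic control. The usual method extracts a subsequence by the Arzel\`a--Ascoli theorem, and obtains full convergence from uniqueness for the ergodic equation. In random environments, convergence of relative values is known under conditions that force a loss of memory; see \cite{Ma,EKMS}.

Convergence without uniqueness is a different problem. For finitely many states it is classical \cite{Bl,AG}. For convex Hamilton--Jacobi equations on a compact manifold, the discount limit is due to Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ}, and the horizon limit, under strict convexity, to Fathi \cite{Fa}. Ishii and Jin \cite{IJ} extended the discount limit to convex monotone systems. Ziliotto \cite{Zi} showed that it can fail without convexity. The positive results use the compactness of the state space.

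In a general stationary environment we have neither uniqueness nor compactness. If $f=0$, every constant vector satisfying the constraints solves \eqref{erg}. The data are only measurable in $\omega$, so there is no equicontinuity. Moreover $\ell$ cannot in general be taken constant: when all the $f_i$ equal one stationary process, this would amount to solving a Poisson equation for that process.

Our contribution consists of three theorems. In each of them the costs are positive constants satisfying the strict triangle inequality, and $f_i$ is Lipschitz and depends on $y$ as a non-decreasing function of the differences $y^j-y^i$.
\begin{itemize}
\item If $f$ is stationary, ergodic, square integrable, convex in $y$ and independent of $z$, then $Y^{r,i}_0-Y^{r,j}_0$ converges \emph{almost surely} as $r\to0$ (Theorem \ref{thmA}). This covers the classical switching problem with arbitrary stationary ergodic rewards in $L^2$.
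\item For the same class of generators, the finite horizon differences always converge if and only if the remote past of the filtration is trivial (Theorem \ref{thmB}).
\item Let $f_i$ depend on $z^i$, and let it be a Lipschitz function of a Gaussian moving average with a sufficiently decaying kernel. Then the horizon limit exists with no convexity. The discount limit exists if $f_i+\frac\gamma2|z|^2$ is convex in $(y,z)$ for some $\gamma$ (Theorem \ref{thmC}). This allows the concave generators of robust switching, provided their gradient in $z$ is Lipschitz.
\end{itemize}
To our knowledge these results are new. Examples show that the dependence on $z$ cannot be allowed in the first, and that the convexity condition cannot be dropped from the third. We do not cover the mode-dependent volatilities of \cite{BCP}.

That convexity selects a limit is the idea of \cite{DFIZ}. We use it by comparing $Y^r$ with mixtures of solutions at much larger and much smaller rates. Our passage to almost sure convergence is a nonlinear version of the proofs of the ergodic theorem by Garsia \cite{Ga} and by Keane and Petersen \cite{KP}. For the horizon limits we use a rigidity property of the supremum norm, taken from the theory of nonexpansive maps \cite{Si,BW}.

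Section 2 contains the notations and assumptions. In Section 3 we prove a comparison lemma and solve \eqref{rbsde} for every $r>0$. Section 4 states and proves the main results.

\section{Notations and Assumptions}
Let $(\Omega,\F,\Pb)$ be a complete probability space with a jointly measurable group $(\theta_t)_{t\in\R}$ of measure preserving maps. Let $B$ be a two-sided $d$-dimensional Brownian motion with $B_t\circ\theta_s=B_{t+s}-B_s$. Let $(\F_t)_{t\in\R}$ be a complete filtration with $\F_t=\theta_t^{-1}\F_0$. We assume that $(B_t)_{t\ge0}$ is independent of $\F_0$ and that
\[
\F_t=\F_0\vee\sigma(B_s,\ 0\le s\le t),\qquad t\ge0 .
\]
We write $\E_t=\E[\,\cdot\,|\F_t]$. The \emph{remote past} is $\F_{-\infty}=\bigcap_t\F_t$. It is trivial if $\F_t$ is generated by the increments of $B$ before time $t$. It is not trivial if the environment also contains, for instance, a seasonal factor with a random phase.

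For $y\in\R^m$, $m\ge2$, we put $\max y=\max_iy^i$, $|y|=\max_i|y^i|$ and $\bar y=\frac1m\sum_iy^i$. Other finite-dimensional spaces carry the Euclidean norm. Inequalities and minima of vectors are understood coordinatewise. A scalar added to a vector is added to each coordinate. We use the following spaces of processes on $[0,\infty)$:
\begin{itemize}
\item[-] $\mathcal M^2$: progressive processes with $\E\int_0^T|h_t|^2dt<\infty$ for all $T$;
\item[-] $\mathcal S^2$: continuous adapted processes with $\E\sup_{t\le T}|Y_t|^2<\infty$ for all $T$;
\item[-] $\mathcal K^2$: non-decreasing processes in $\mathcal S^2$ starting from $0$.
\end{itemize}
A process $h$ is \emph{stationary} if, for each $s\ge0$, $h_{s+t}=h_t\circ\theta_s$ holds $dt\otimes d\Pb$-a.e.

The following two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{[H1]}] The functions $f_i(t,\omega,y,z)$, $(y,z)\in\R^m\times\R^d$, are progressive, $f(\cdot,0,0)\in\mathcal M^2$, and:
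\begin{itemize}
\item[(i)] $f_i$ is Lipschitz in $(y,z)$, uniformly in $(t,\omega)$, with constant $\kappa\ge0$ in $z$;
\item[(ii)] $f_i(t,y,z)\le f_i(t,y',z)$ whenever $y^i-y'^i=\max(y-y')$.
\end{itemize}
\item[\textbf{[H2]}] $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{ij}+g_{jl}>g_{il}$ for $i\ne j$, $j\ne l$.
\end{itemize}
Condition (ii) says that $f_i$ is a non-decreasing function of the differences $y^j-y^i$. It holds if $f$ does not depend on $y$. It also holds for couplings $\sum_jq_{ij}(t)(y^j-y^i)$ with $q_{ij}\ge0$, and for suprema of such couplings. We set
\[
\D=\{y\in\R^m:\ y^i\ge y^j-g_{ij}\ \text{for all }i,j\},\qquad g^*=\max_{i,j}g_{ij}.
\]
On $\D$ we have $|y-\bar y|\le g^*$. Each main result uses one of the next two assumptions.
\begin{itemize}
\item[\textbf{[H3]}] The group $(\theta_t)$ is ergodic. Each $f_i$ is convex in $y$ and independent of $z$, and we take $\kappa=0$. For every $y$, the process $f(\cdot,y)$ is stationary.
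\item[\textbf{[H4]}] $f_i(t,y,z)=F_i(X_t,y,z)$, where $F_i$ is deterministic and Lipschitz, and
\[
X_t=\int_{-\infty}^tG(t-s)\,dB_s\in\R^k,\qquad \int_0^\infty(1+t)^4|G(t)|^2dt<\infty ,
\]
for a deterministic kernel $G$.
\end{itemize}
For example, [H4] allows the rough kernels $G(t)=t^{H-1/2}e^{-t}$ with $0<H<1/2$.

A \emph{drift} is a progressive process $b$ on $[0,\infty)$ with $|b|\le\kappa$. On each $\F_T$, let $\Pb^b$ be the measure with density $\mathcal E(\int_0^\cdot b\,dB)_T$, and let $\E^b$, $\E^b_t$ be the corresponding expectations. For $\F_T$-measurable $\eta$ we put
\[
\|\eta\|=\sup_b\big(\E^b|\eta|^2\big)^{1/2}.
\]
Concatenating drifts at time $t$ shows that $\|\E^b_t\eta\|\le\|\eta\|$. The limit in \eqref{rbsde} is taken in this norm. Under [H3] it is the $L^2$ norm, and $\E^b=\E$.

Let $\rho\in\mathcal M^2$ be $\R^m$-valued. A $\D$-valued process $V\in\mathcal S^2$ is a \emph{supersolution with source $\rho$} if there are $\zeta^i\in\mathcal M^2$ and $A^i\in\mathcal K^2$ with
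\[
dV^i_t=\big(\rho^i_t-f_i(t,V_t,\zeta^i_t)\big)dt-dA^i_t+\zeta^i_t\,dB_t,\qquad i\in\I .
\]
It is a \emph{solution with source $\rho$} if, in addition, $dA^i$ is carried by $\{V^i=\max_{j\ne i}(V^j-g_{ij})\}$. The processes $\zeta$ and $A$ are determined by $V$ and $\rho$. Thus \eqref{rbsde} has source $rY$, and \eqref{erg} has the scalar source $\ell$.

\section{Existence and Uniqueness for RBSDE (\ref{rbsde})}
\subsection{Comparison}
We use the following consequence of Tanaka's formula. If $D\ge0$ is a continuous semimartingale with local time $L^0$ at zero, then
\begin{equation}\label{tanaka}
1_{\{D_t=0\}}\,dD_t=\tfrac12\,dL^0_t\ge0 .
\end{equation}

\begin{lemma}\label{comp}
Let $r\ge0$. Let $Y$ be a solution with source $rY+h$ and $V$ a supersolution with source $rV+h'$, on a common interval. There is a drift $b$ such that, for $t\le T$ in that interval,
\begin{equation}\label{eqcomp}
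e^{-rt}\max(Y_t-V_t)\le\E^b_t\Big[e^{-rT}\max(Y_T-V_T)+\int_t^Te^{-rs}\max(h'_s-h_s)\,ds\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $(Z,K)$ and $(\zeta,A)$ be the processes attached to $Y$ and $V$, and put $M=\max(Y-V)$. Among the indices $i$ with $Y^i_t-V^i_t=M_t$, let $\iota_t$ be the first one for which $Y^i_t$ is largest.

Suppose that $i=\iota_t$ and $Y^i_t=Y^j_t-g_{ij}$ for some $j\ne i$. Since $V_t\in\D$, we get $Y^j_t-V^j_t\ge M_t$. But $Y^j_t>Y^i_t$, which contradicts the choice of $\iota_t$. Hence $1_{\{\iota=i\}}dK^i=0$. On $\{\iota=i\}$, [H1] also gives
\[
f_i(t,Y_t,Z^i_t)\le f_i(t,V_t,\zeta^i_t)+\kappa|Z^i_t-\zeta^i_t| .
\]
Apply \eqref{tanaka} to $M-(Y^i-V^i)$, multiply by $1_{\{\iota=i\}}$ and sum over $i$. With $N=Z^\iota-\zeta^\iota$ we obtain
\[
dM_t\ge\sum_i1_{\{\iota_t=i\}}\,d(Y^i_t-V^i_t)\ge\big(rM_t-\max(h'_t-h_t)-\kappa|N_t|\big)dt+N_t\,dB_t .
\]
Take $b=\kappa N/|N|$, with $b=0$ where $N=0$. By the Cauchy--Schwarz inequality, $\E^b(\int_t^T|N|^2ds)^{1/2}<\infty$. Thus $\int N\,(dB-b\,ds)$ is a $\Pb^b$-martingale, and \eqref{eqcomp} follows.
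\end{proof}

Let $Y,Y'$ be solutions with sources $rY+h$ and $rY'+h'$. Apply the lemma in both directions, and choose between the two drifts at time $t$. This gives a drift $b$, depending on $t$, such that
\begin{equation}\label{stab}
e^{-rt}|Y_t-Y'_t|\le\E^b_t\Big[e^{-rT}|Y_T-Y'_T|+\int_t^Te^{-rs}|h_s-h'_s|\,ds\Big].
\end{equation}
By the Cauchy--Schwarz inequality, $Y_t$ therefore depends continuously in $L^2$ on $(Y_T,h)$. We call this property \emph{stability}.

\begin{lemma}\label{ops}
Let $V^1,\dots,V^n$ be supersolutions with sources $\rho^1,\dots,\rho^n$.
\begin{itemize}
\item[(i)] Adding a real constant to $V^1$ gives a supersolution with the same source.
\item[(ii)] $V=\min_lV^l$ is a supersolution. Its source is $\rho^i_t=\rho^{l,i}_t$, where $l=l_i(t)$ is the first index with $V^{l,i}_t=V^i_t$.
\item[(iii)] Under \emph{[H3]}, a convex combination $\sum\alpha_lV^l$ with constant weights is a supersolution with source $\sum\alpha_l\rho^l$.
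\end{itemize}
\end{lemma}
\begin{proof}
Assertion (i) follows from [H1](ii). Assertion (iii) follows from the convexity of $f$ and $\D$. For (ii), note that $\D$ is stable under minima. By \eqref{tanaka}, $dV^i\le\sum_l1_{\{l_i=l\}}dV^{l,i}$. On $\{l_i=l\}$ we have $V^i-V^{l,i}=0=\max(V-V^l)$, and so $f_i(t,V,z)\le f_i(t,V^l,z)$.
\end{proof}

\subsection{Existence and uniqueness}
We quote the finite horizon result \cite[Theorem 2.1]{HT}, \cite{CEK}.
\begin{quote}
Assume [H2]. Let the $i$-th generator be Lipschitz in $(y,z^i)$ and square integrable at $(0,0)$. For every $\D$-valued terminal value in $L^2(\F_T)$, the obliquely reflected system on $[0,T]$ has a solution in $\mathcal S^2\times\mathcal M^2\times\mathcal K^2$.
\end{quote}
These papers take $\F_0$ trivial. Their proofs use the filtration through the martingale representation property with respect to $B$, which also holds here. The solution is unique by \eqref{stab}.

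\begin{proposition}\label{exist}
Let $r>0$. Suppose that $\|f(t,0,0)\|\le c(t)$ for a.e.\ $t$, where $\int_0^\infty e^{-rt}c(t)dt<\infty$. Then \eqref{rbsde} has a unique solution $Y^r$. This applies to every $r>0$ under \emph{[H3]} or \emph{[H4]}. Under \emph{[H3]}, $Y^r_t=Y^r_0\circ\theta_t$.
\end{proposition}
\begin{proof}
Let $Y^{(n)}$ be the solution on $[0,n]$ with source $rY^{(n)}$ and terminal value $0$. The zero process is a solution with source $f(\cdot,0,0)$. For $t\le n\le n'$, \eqref{stab} gives
\[
e^{-rt}\|Y^{(n)}_t\|\le\int_t^\infty e^{-rs}c(s)\,ds,\qquad
e^{-rt}\|Y^{(n)}_t-Y^{(n')}_t\|\le\int_n^\infty e^{-rs}c(s)\,ds .
\]
So $Y^{(n)}_t$ converges to some $Y_t$, which satisfies the first bound. By stability, $Y$ agrees on each $[0,T]$ with the solution whose terminal value is $Y_T$. This proves existence. Uniqueness follows from \eqref{stab} as $T\to\infty$.

Under [H3] we can take $c$ constant. The same is true under [H4], because a drift moves $X_t$ by at most $\kappa\int_0^\infty|G|$. Finally, under [H3], $Y^r_{s+\cdot}$ and $Y^r\circ\theta_s$ solve the same system, so they are equal.
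\end{proof}

Let $V$ be a supersolution on $[0,\infty)$ with source $\rho$, and suppose that $\|V_t\|$ and $\|\rho_t\|$ are bounded. Letting $T\to\infty$ in \eqref{eqcomp}, we obtain
\begin{equation}\label{key}
\max(Y^r_0-V_0)\le\int_0^\infty re^{-rt}\,\E^b_0\big[\max(\rho_t/r-V_t)\big]\,dt .
\end{equation}

\section{The main results}
\subsection{The vanishing discount limit}

\begin{theorem}\label{thmA}
Assume \emph{[H1]}, \emph{[H2]} and \emph{[H3]}. There are a real stationary process $\ell\in\mathcal M^2$ and a bounded stationary solution $W$ of \eqref{erg} such that, as $r\to0$,
\begin{equation}\label{limA}
Y^r_0-\E_0\int_0^\infty e^{-rt}\ell_t\,dt\longrightarrow W_0
\end{equation}
almost surely and in $L^p$ for every $p<\infty$. In particular, $Y^{r,i}_0-Y^{r,j}_0\to W^i_0-W^j_0$ almost surely. The mean of $\ell$ is $\lambda=\lim_{r\to0}r\,\E Y^{r,i}_0$.
\end{theorem}
The left side of \eqref{limA} has a version that is continuous in $r$, and we use this version.

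\begin{proof}
The proof has four steps. On $\HH=L^2(\F_0;\R^m)$ define $\Phi(\chi)=\E\max\chi$. This functional is $1$-Lipschitz, and $\Phi(\chi+c)=\Phi(\chi)+\E c$ for every real $c\in L^2(\F_0)$. Put $y^r=Y^r_0$ and $\nu_r=\E\bar y^r$.

\step{1}{An inequality between discount rates.}
Let $s_1,\dots,s_n>0$, and let $\alpha_1,\dots,\alpha_n\ge0$ have sum $1$. By Lemma \ref{ops}, $\sum\alpha_lY^{s_l}$ is a supersolution with source $\sum\alpha_ls_lY^{s_l}$. Taking expectations in \eqref{key} and using stationarity, we get
\begin{equation}\label{multi}
\Phi\Big(y^r-\sum_l\alpha_ly^{s_l}\Big)\le\Phi\Big(\sum_l\alpha_l\Big(\frac{s_l}r-1\Big)y^{s_l}\Big).
\end{equation}
For $n=1$ this gives $\nu_r-\nu_s\le(s/r-1)\nu_s+|s/r-1|g^*$, that is, $r\nu_r-s\nu_s\le g^*|s-r|$. Hence $\lambda=\lim_{r\to0}r\nu_r$ exists, and $|\nu_r-\lambda/r|\le g^*$.

Replacing $f$ by $f-\lambda$ replaces $Y^r$ by $Y^r-\lambda/r$, so we may assume $\lambda=0$. Put
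\[
w^r=y^r-\bar y^r+\nu_r,\qquad\text{so that}\qquad |w^r|\le C_0:=2g^* .
\]
Since $y^r-w^r$ is a centred scalar, \eqref{multi} remains true with $w$ in place of $y$.

\step{2}{Convergence of $w^r$ in $L^2$.}
Let $w$ be a weak limit of $w^r$ along a sequence $r\to0$ on which $\nu_r$ tends to its lower limit. Then $\bar w=\liminf_{r\to0}\nu_r$.

Fix $\varepsilon>0$. By Mazur's lemma there is a finite convex combination $a=\sum\pi_lw^{s_l}$ with $\|a-w\|\le\varepsilon$. Let $r<\min_ls_l$. By the same lemma there is a second combination $a'=\sum\pi'_lw^{s'_l}$ with $\|a'-w\|\le\varepsilon$ and all $s'_l\le\varepsilon r$.

We apply \eqref{multi} with weights $\alpha_l=r\pi_l/s_l$ on the rates $s_l$ and weights $(1-\alpha)\pi'_l$ on the rates $s'_l$, where $\alpha=\sum\alpha_l\le r/\min_ls_l$. With $v=\sum\alpha_lw^{s_l}+(1-\alpha)a'$, it reads
\[
\Phi(w^r-v)\le\Phi\Big(a-v+(1-\alpha)\sum_l\pi'_l\frac{s'_l}r\,w^{s'_l}\Big).
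\]
Since $\|v-w\|\le\varepsilon+2C_0\alpha$, we find $\Phi(w^r-w)\le(3+C_0)\varepsilon+4C_0\alpha$. Let $r\to0$ and then $\varepsilon\to0$. This gives $\limsup_{r\to0}\Phi(w^r-w)\le0$. Now
\[
\Phi(w^r-w)=(\nu_r-\bar w)+\E\max e^r,\qquad e^r=(w^r-\nu_r)-(w-\bar w).
\]
The coordinates of $e^r$ have sum zero, so $|e^r|\le m\max e^r$. The first term has lower limit $0$. Hence both terms tend to $0$. As $w^r$ is bounded, $w^r\to w$ in $L^2$.

\step{3}{A solution of the ergodic equation.}
We first bound $K^r$. On $\{Y^{r,i}=Y^{r,j}-g_{ij}\}$ with $j\ne i$, the strict triangle inequality shows that $Y^{r,j}$ is strictly above its obstacle. So $dK^{r,j}=0$ on this set. Applying \eqref{tanaka} to $Y^{r,i}-Y^{r,j}+g_{ij}$, we get $dK^{r,i}\le(f_j-f_i)^+(t,Y^r_t)\,dt$ there. Thus $K^r$ has a density $\dot K^r$, and
\[
\ell^r_t=\frac1m\sum_i\big(f_i(t,Y^r_t)+\dot K^{r,i}_t\big)
\]
is stationary and bounded by $C(1+|f(t,0)|)$, with $C$ independent of $r$. The drift of the stationary process $\bar Y^r$ is $r\bar Y^r-\ell^r$, so $\ell^r$ has mean $r\nu_r$. Along a sequence $r\to0$, $\ell^r$ converges weakly on every bounded time interval to a stationary process $\ell\in\mathcal M^2$ with mean $0$.

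Since $f$ does not depend on $z$, adding a real It\^o process to a solution only adds its drift to the source. Therefore
\[
w^r\circ\theta_t+\E_t\int_t^T\ell^r_s\,ds,\qquad t\le T,
\]
is the solution with source $r(Y^r-\bar Y^r)$ and terminal value $w^r\circ\theta_T$. By stability it converges in $L^2$ to the solution with source $0$ and terminal value $w\circ\theta_T$. Its weak limit along our sequence is $w\circ\theta_t+\E_t\int_t^T\ell_s\,ds$. Hence $w\circ\theta_t$ has a version that solves \eqref{erg}.

\step{4}{Almost sure convergence.}
From now on we replace $f$ by $f-\ell$, which still satisfies [H1] and [H3]. The solution of \eqref{rbsde} becomes
\[
U^r_t=Y^r_t-\E_t\int_t^\infty e^{-r(s-t)}\ell_s\,ds ,
\]
and $w\circ\theta_t$ is a solution with source $0$. By \eqref{stab} with $T\to\infty$, $|U^r_0-w|\le C_0$. So $|U^r|\le C$ for some constant $C\ge1$. The same estimate gives $|U^r_0-U^s_0|\le C|r-s|/r$. Thus $u^r=U^r_0$ has a version continuous in $r$, and it suffices to consider rational rates.

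Let $u=\liminf_{r\to0}u^r$. Choose finite sets $R_n\subset(0,1/n]$ such that $N^n=\min_{s\in R_n}U^s$ satisfies $N^n_0\to u$ almost surely. By Lemma \ref{ops}, $N^n$ is a supersolution whose source is bounded by $C/n$.

Fix $\delta\in(0,1)$. Choose a finite set $R$ of rates such that the event
\[
H=\Big\{\min_{s\in R}u^{s,i}<u^i+\delta\ \text{ for all }i\Big\}
\]
has probability at least $1-\delta$. Define $H_n$ in the same way with $N^n_0$ in place of $u$. Let $r<s_0:=\min R$ and $n\ge C/(\delta r)$. For $s\in R$, the process
\[
V^s=N^n+\frac rs\,(U^s-N^n-\delta)
\]
is a convex combination of $N^n$ and $U^s-\delta$. It is therefore a supersolution, with source at most $r(U^s+\delta)$. Let
\[
V=\min\Big(N^n,\ \min_{s\in R}V^s\Big),
\]
and let $\rho$ be the source given by Lemma \ref{ops}(ii). Then $N^n-3Cr/s_0\le V\le N^n$ and $\rho/r\le2C$.

On $\theta_t^{-1}H_n$ we have $V^i_t<N^{n,i}_t$ for every $i$. The minimum defining $V^i_t$ is then attained only at rates $s\in R$ with $U^{s,i}_t<N^{n,i}_t+\delta$. So $\rho^i_t/r\le N^{n,i}_t+2\delta$ on this event. Altogether,
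\[
\max(\rho_t/r-V_t)\le2\delta+3Cr/s_0+3C\,1_{H_n^c}\circ\theta_t .
\]
We insert this in \eqref{key} and let $n\to\infty$. Since $\limsup_n1_{H_n^c}\le1_{H^c}$, Fatou's lemma gives
\[
u^r\le u+2\delta+3Cr/s_0+3C\,\E_0\int_0^\infty re^{-rt}\,1_{H^c}\circ\theta_t\,dt .
\]
By Birkhoff's theorem and conditional dominated convergence, the last conditional expectation tends almost surely to $\Pb(H^c)$ as $r\to0$. Hence $\limsup_{r\to0}u^r\le u+(2+3C)\delta$.

As $\delta$ is arbitrary, $u^r\to u$ almost surely, and in $L^p$ by boundedness. By stability, $W_t=u\circ\theta_t$ is a solution with source $0$ for the generator $f-\ell$, that is, a solution of \eqref{erg}.
\end{proof}

\begin{remark}
Suppose that $f$ does not depend on $(y,z)$. Consider the strategy that switches from $i$ to $j$ as soon as $W^i=W^j-g_{ij}$. By the verification theorem \cite[Theorem 3.1]{HT}, it is optimal on every interval $[0,T]$ for the terminal reward $W_T$. The coordinates of $W_T$ differ by at most $g^*$. So this single stationary rule loses at most $g^*$, in expectation, in every finite horizon problem without terminal reward. In particular, $\lambda$ is the optimal long-run average profit.
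\end{remark}

\subsection{The long horizon limit}
For $\xi\in L^2(\F_0;\D)$, let $Y^{T,\xi}$ be the solution on $[0,T]$ with source $0$ and terminal value $\xi\circ\theta_T$.

\begin{theorem}\label{thmB}
Let $(\theta_t)$ be ergodic.
\begin{itemize}
\item[(a)] Assume that $\F_{-\infty}$ is trivial and that \emph{[H1]}, \emph{[H2]} and \emph{[H3]} hold. Let $\ell$ be as in Theorem \ref{thmA}. For every $\xi\in L^2(\F_0;\D)$,
\[
Y^{T,\xi}_0-\E_0\int_0^T\ell_t\,dt
\]
converges in $L^2$, as $T\to\infty$, to the initial value of a stationary solution of \eqref{erg}. In particular, the differences between the coordinates of $Y^{T,\xi}_0$ converge.
\item[(b)] If $\F_{-\infty}$ is not trivial, there are bounded data satisfying \emph{[H1]}, \emph{[H2]} and \emph{[H3]} for which these differences do not converge in probability.
\end{itemize}
\end{theorem}

The next lemma rules out periodic behaviour. Its counting argument is that of Blokhuis and Wilbrink \cite{BW}.

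\begin{lemma}\label{rigid}
Let $(q_T)_{T\ge0}$ be uniformly bounded random vectors in $\R^m$. Suppose that, for each $h>0$, $|q_{T+h}-q_T|$ converges in probability to a constant as $T\to\infty$. Then all these constants are zero.
\end{lemma}
\begin{proof}
Fix $h$. Along a subsequence of integers $n$, $|q_{n+ah}-q_{n+a'h}|$ converges almost surely for all $a,a'\in\Q$. Fix a suitable $\omega$ and extract again, so that $q_{n+ah}(\omega)\to x(a)$ for all $a\in\Q$. The map $x:\Q\to\R^m$ is bounded, and $|x(a)-x(a')|$ depends only on $a-a'$. It suffices to show that $x$ is constant.

Fix $\varepsilon>0$. Call $a_0,\dots,a_n$ a chain of length $n$ if the distances $|x(a_l)-x(a_{l-1})|$ are at least $\varepsilon$ and add up to $|x(a_n)-x(a_0)|$. Translates of chains are chains. Since $x$ is bounded, there is a greatest length $N\ge0$.

Write $a\prec_ia'$ if $x^i(a')-x^i(a)=|x(a')-x(a)|\ge\varepsilon$. A sequence is a chain exactly when it, or its reverse, is $\prec_i$-increasing for some $i$. Let $n_i(a)\in\{0,\dots,N\}$ be the greatest length of a $\prec_i$-increasing sequence ending at $a$.

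For each $l\in\{0,\dots,N\}$, a translation makes $a$ the term of index $l$ in a chain of length $N$. By the maximality of $N$, $n_i(a)\in\{l,N-l\}$ for some $i$. Hence $N+1\le2m$. If $|x(a)-x(a')|\ge\varepsilon$, then $a$ and $a'$ are comparable for some $\prec_i$, and so $n_i(a)\ne n_i(a')$. Therefore $x(\Q)$ contains at most $(2m)^m$ points at mutual distances at least $\varepsilon$.

As $\varepsilon$ is arbitrary, $x(\Q)$ is finite. So $\{a:x(a)=x(0)\}$ is a subgroup of finite index in $\Q$. Since $\Q$ is divisible, this subgroup is $\Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(a) We replace $f$ by $f-\ell$, which subtracts $\E_0\int_0^T\ell_t\,dt$ from $Y^{T,\xi}_0$. The map $\Pi(y)^i=\max_j(y^j-g_{ij})$ sends $\R^m$ into $\D$ and fixes $\D$. It is convex, and $\max(\Pi y-\Pi y')\le\max(y-y')$.

For $\chi\in\HH$ put $S_T\chi=Y^{T,\Pi\chi}_0$. By stationarity and uniqueness, $S_{T+h}=S_hS_T$ and $S_TW_0=W_0$. By Lemmas \ref{comp} and \ref{ops}, $S_T$ is convex and
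\begin{equation}\label{sg}
\max(S_T\chi-S_T\chi')\le\E_0\big[\max(\chi-\chi')\circ\theta_T\big].
\end{equation}
In particular, $S_T$ is order preserving and $1$-Lipschitz. We must show that $\phi_T=S_T\xi$ converges; the limit is then fixed by every $S_T$. By density we may assume that $\xi$ is bounded. Then $\phi_T$ is uniformly bounded, by comparison with $W_0$.

\step{1}{Asymptotic distances are deterministic.}
Let $\chi,\chi'\in\HH$ and $M_T=\max(S_T\chi-S_T\chi')$. By \eqref{sg}, $\E M_T$ decreases to a finite limit $\Lambda(\chi,\chi')$, and
\[
M_{T+t}\le\E_0[M_T\circ\theta_t]=\E[M_T\,|\,\F_{-t}]\circ\theta_t .
\]
Since $\F_{-\infty}$ is trivial, the right side tends to $\E M_T$ in $L^1$ as $t\to\infty$. As $T$ is arbitrary, $\E(M_t-\Lambda(\chi,\chi'))^+\to0$. The means also converge, so
\begin{equation}\label{const}
\max(S_T\chi-S_T\chi')\to\Lambda(\chi,\chi')\quad\text{in }L^1 .
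\end{equation}
The function $\Lambda(\cdot,\chi')$ is convex, and
\begin{equation}\label{Lam}
\Lambda(\chi_1,\chi')-\Lambda(\chi_2,\chi')\le\Phi(\chi_1-\chi_2).
\end{equation}
Apply \eqref{const} to the pairs $(\phi_h,\xi)$ and $(\xi,\phi_h)$. Lemma \ref{rigid} then gives, for every $h>0$,
\begin{equation}\label{reg}
\|\phi_{T+h}-\phi_T\|\to0\quad\text{as }T\to\infty .
\end{equation}

\step{2}{A stationary lower bound.}
Let $\phi_{T_n}\to\psi$ weakly, with $T_n\to\infty$. By Mazur's lemma, there are finite convex combinations $\psi_l=\sum_{n\ge l}\pi_{ln}\phi_{T_n}$ that converge to $\psi$ in $\HH$. By convexity,
\[
S_T\psi_l\le\sum_n\pi_{ln}\,\phi_{T+T_n}.
\]
First let $l\to\infty$ with $T$ fixed. By \eqref{reg}, $S_T\psi\le\psi$. So $S_T\psi$ decreases to a bounded $\psi_\infty\le\psi$, which is fixed by every $S_T$.

Next let $T\to\infty$ with $l$ fixed. By \eqref{reg}, $\Lambda(\psi_l,\xi)\le0$. Then \eqref{Lam} gives $\Lambda(\psi_\infty,\xi)\le\Lambda(\psi,\xi)\le0$.

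Put $\Delta_T=\phi_T-\psi_\infty$ and $D=\Lambda(\xi,\psi_\infty)$. By \eqref{const}, $D\ge0$ and, for each $i$,
\begin{equation}\label{box}
(\Delta^i_T)^-\to0\quad\text{and}\quad(D-\Delta^i_T)^-\to0\qquad\text{in }L^1 .
\end{equation}
It remains to show that $D=0$.

\step{3}{The lower bound is the limit.}
Let $\mu_n\in\HH$ be a subgradient of the continuous convex function $\Lambda(\cdot,\psi_\infty)$ at $\phi_{T_n}$. By \eqref{Lam}, $\E\langle\mu_n,\chi\rangle\le\E\max\chi$ for all $\chi\in\HH$. So $\mu_n$ is almost surely a probability vector. We may assume that $\mu_n$ converges weakly to some $\mu$, which is again a probability vector.

We have $\Lambda(\phi_{T_n},\psi_\infty)=D$ and $\Lambda(\psi,\psi_\infty)=0$. The subgradient inequality at $\psi$ therefore reads
\[
\E\langle\mu_n,\psi-\psi_\infty\rangle+\sum_i\E\big[\mu^i_n(D-\Delta^i_{T_n})\big]\le0 .
\]
The first term is non-negative. Using \eqref{box}, we conclude that $\E\langle\mu,\psi-\psi_\infty\rangle=0$ and that $\mu_n^i(D-\Delta^i_{T_n})\to0$ in $L^1$. Hence the negative part of
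\[
\Delta^i_{T_n}-D\mu^i_n=(1-\mu^i_n)\Delta^i_{T_n}-\mu^i_n(D-\Delta^i_{T_n})
\]
tends to $0$ in $L^1$. In the weak limit we get $\psi-\psi_\infty\ge D\mu$. Therefore
\[
0=\E\langle\mu,\psi-\psi_\infty\rangle\ge D\,\E\sum_i(\mu^i)^2\ge D/m .
\]
So $D=0$. By \eqref{box} and boundedness, $\phi_T\to\psi_\infty$ in $L^2$.

\medskip
(b) Let $A\in\F_{-\infty}$ with $0<\Pb(A)<1$. Take $f=0$, $g_{ij}=2$ for $i\ne j$, and $\xi=(1_A,0,\dots,0)$. Since $\xi\circ\theta_T$ is $\F_0$-measurable, $Y^{T,\xi}_0=\xi\circ\theta_T$. The law of $1_A\circ\theta_{T+h}-1_A\circ\theta_T$ does not depend on $T$. If $1_A\circ\theta_T$ converged in probability, $A$ would therefore be invariant, which contradicts ergodicity.
\end{proof}

\subsection{Generators depending on $z$}

\begin{theorem}\label{thmC}
Assume \emph{[H1]}, \emph{[H2]} and \emph{[H4]}. There is a constant $\lambda$ with the following properties.
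\begin{itemize}
\item[(a)] For every deterministic $\xi\in\D$, $Y^{T,\xi}_0-\lambda T$ converges almost surely as $T\to\infty$.
\item[(b)] Suppose that, for some $\gamma>0$, each function $F_i(x,y,z)+\frac\gamma2|z|^2$ is convex in $(y,z)$. Then $Y^r_0-\lambda/r$ converges almost surely as $r\to0$.
\end{itemize}
Each limit is the initial value of a stationary solution of \eqref{erg} with $\ell\equiv\lambda$.
\end{theorem}

The almost sure statements refer to the versions constructed in Step 1 below. We use the curve of forecasts of $X$ as a state variable. Let $\LL=L^1(\R_+;\R^k)$, with norm $\|\cdot\|_1$. For $x\in\LL$ put
\[
X^x_t=x(t)+\int_0^tG(t-s)\,dB_s,\qquad \X^x_t=x(t+\cdot)+\int_0^tG(t-s+\cdot)\,dB_s .
\]
The stationary curve is $\X_t=\int_{-\infty}^tG(t-s+\cdot)\,dB_s$. Let $\Sigma\subset\LL$ be the support of its law.

\begin{lemma}\label{curve}
Let $x\in\LL$ and $C>0$.
\begin{itemize}
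\item[(i)] $\sup_{t,b}\E^b\,e^{C\|\X^x_t\|_1}<\infty$. If the functions $h_n:\LL\to\R$ have a common Lipschitz constant and tend to $0$ pointwise, then
\[
\sup_{t,b}\E^b\big[|h_n(\X^x_t)|\,e^{C\|\X^x_t\|_1}\big]\to0 .
\]
\item[(ii)] If $x\in\Sigma$ and $\varepsilon>0$, then $\liminf_{t\to\infty}\inf_b\Pb^b(\|\X^0_t-x\|_1<\varepsilon)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $\Gamma_t=\int_0^tG(s+\cdot)\,dB_s$ for $t\in[0,\infty]$. For $t<t'$,
\[
\E\|\Gamma_{t'}-\Gamma_t\|_1\le\int_0^\infty\Big(\int_t^{t'}|G(s+\tau)|^2ds\Big)^{1/2}d\tau .
\]
By [H4] the integrand is bounded by a multiple of $(1+\tau)^{-2}$. So $\Gamma$ is continuous in mean on $[0,\infty]$, and its laws form a tight family. The Gaussian vector $\Gamma_\infty$ has the law of $\X_0$, and $\Gamma_t=\E_t\Gamma_\infty$. By Fernique's theorem and Jensen's inequality, each exponential moment of $\|\Gamma_t\|_1$ is bounded in $t$.

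Under $\Pb^b$, the curve $\X^x_t$ is the sum of $x(t+\cdot)$, of a vector with the law of $\Gamma_t$, and of $\int_0^tG(s+\cdot)b_{t-s}\,ds$. The first term stays in a compact subset of $\LL$. So does the third. Indeed $\int_0^\infty\|G(s+\cdot)\|_1ds<\infty$, so the operator $\beta\mapsto\int_0^\infty G(s+\cdot)\beta_s\,ds$ on $L^\infty$ is a norm limit of operators of finite rank.

Thus the laws of $\X^x_t$ under $\Pb^b$ are tight, with bounded exponential moments. Since $h_n\to0$ uniformly on compact sets, (i) follows.

(ii) For $t\ge n$, write $\X^0_t=\X'+\X''$, splitting the integral at time $t-n$. For $n$ large, the bounds above give $\E^b\|\X'\|_1\le\varepsilon/4$ for all $t$ and $b$. For $n$ large we also have $c:=\Pb(\|\Gamma_n-x\|_1<\varepsilon/2)>0$.

Under $\Pb$, the curve $\X''$ is independent of $\F_{t-n}$ and has the law of $\Gamma_n$. By the Cauchy--Schwarz inequality,
\[
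\Pb^b\big(\|\X''-x\|_1<\varepsilon/2\ \big|\ \F_{t-n}\big)\ge c^2e^{-\kappa^2n}.
\]
Hence the probability in (ii) is at least $c^2e^{-\kappa^2n}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
The proof has four steps.

\step{1}{Value functions.}
Let $L$ be a Lipschitz constant of $F$ in $x$, and let $\mathcal C$ be the set of $L$-Lipschitz maps from $\LL$ to $\D$. For $x\in\LL\cap L^2$ consider the generator $F(X^x_t,\cdot,\cdot)$. Proposition \ref{exist} applies with $c(t)=C(1+|x(t)|)$. Let $v^r(x)$ be the initial value of the solution of \eqref{rbsde}. For $\phi\in\mathcal C$, let $S_T\phi(x)$ be the initial value of the solution on $[0,T]$ with source $0$ and terminal value $\phi(\X^x_T)$. These values are deterministic, because the equations can be solved in the filtration of $(B_t)_{t\ge0}$.

Changing $x$ into $x'$ amounts to adding a source bounded by $L|x(t)-x'(t)|$. It moves the terminal value by at most $L\int_T^\infty|x-x'|$. By \eqref{stab}, $v^r$ and $S_T\phi$ are $L$-Lipschitz, so they extend to elements of $\mathcal C$.

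Now compare the discounted solution, after time $t$, with the solution restarted at time $t$ from a fixed curve $x'$. The same estimate shows that its value at time $t$ is within $L\|\X^x_t-x'\|_1$ of $v^r(x')$. Letting $x'$ run over a countable dense set, we see that this value is $v^r(\X^x_t)$. In the same way, the finite horizon solution is $S_{T-t}\phi(\X^x_t)$, so $(S_T)$ is a semigroup. The same identities hold for the original generator, with $\X_t$ in place of $\X^x_t$. In particular,
\[
Y^r_0=v^r(\X_0),\qquad Y^{T,\xi}_0=S_T\xi(\X_0).
\]
It thus suffices to prove pointwise convergence on $\Sigma$. By Lemma \ref{comp} and continuity in $x$,
\begin{equation}\label{sg2}
\max(S_t\phi-S_t\psi)(x)\le\sup_b\E^b\big[\max(\phi-\psi)(\X^x_t)\big],\qquad x\in\LL .
\end{equation}

\step{2}{The constant $\lambda$.}
Let $\nu_r=\bar v^r(0)$, so that $|v^r(x)-\nu_r|\le g^*+L\|x\|_1$. Apply \eqref{key} at $x=0$ with $V=v^s(\X^0)$. By Lemma \ref{curve}(i), $r\nu_r-s\nu_s\le C|r-s|$. So $\lambda=\lim_{r\to0}r\nu_r$ exists, and $|\nu_r-\lambda/r|\le C$.

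We subtract $\lambda$ from $F$ and assume $\lambda=0$. Then $|v^r(x)|\le C(1+\|x\|_1)$. Since $\LL$ is separable, every sequence $r\to0$ has a subsequence along which $v^r$ converges pointwise to some $w\in\mathcal C$. By stability, each such cluster point satisfies $S_Tw=w$. So $w(\X^x)$ is a solution with source $0$, and $w(\X)$ is a stationary one for the original generator.

\step{3}{Proof of (b).}
Fix a cluster point $w$ and $x\in\LL\cap L^2$. Let $0<r<s$ and $\alpha=r/s$. Put $U=v^s(\X^x)$ and $W=w(\X^x)$, with martingale integrands $Z$ and $Z'$. In place of a convex combination we use
\[
V^i=-\frac1\gamma\log\big(\alpha e^{-\gamma U^i}+(1-\alpha)e^{-\gamma W^i}\big),\qquad
\pi^i=\frac{\alpha}{\alpha+(1-\alpha)e^{\gamma(U^i-W^i)}} .
\]
Fix $i$ and put $\tilde V=\pi^iU+(1-\pi^i)W$. The function of $(U^i,W^i)$ that defines $V^i$ is concave, with gradient $(\pi^i,1-\pi^i)$. Hence
\[
V^j-V^i\le\tilde V^j-\tilde V^i\le g_{ij}\qquad\text{for all }j .
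\]
So $V$ takes values in $\D$, and $f_i(t,V,z)\le f_i(t,\tilde V,z)$ by [H1](ii). It\^o's formula gives
\[
dV^i=\pi^i\,dU^i+(1-\pi^i)\,dW^i-\tfrac\gamma2\,\pi^i(1-\pi^i)|Z^i-Z'^i|^2dt .
\]
With $\zeta^i=\pi^iZ^i+(1-\pi^i)Z'^i$, the convexity assumption gives
\[
f_i(t,\tilde V,\zeta^i)\le\pi^if_i(t,U,Z^i)+(1-\pi^i)f_i(t,W,Z'^i)+\tfrac\gamma2\,\pi^i(1-\pi^i)|Z^i-Z'^i|^2 .
\]
The It\^o correction compensates the last term. Therefore $V$ is a supersolution with source $\rho^i=s\pi^iU^i$.

We have $|\pi^i/\alpha-1|\le e^{\gamma|U-W|}-1$, and $V^i$ lies between $U^i$ and $W^i$. So
\[
|\rho_t/r-V_t|\le C\,|v^s-w|(\X^x_t)\,e^{C\|\X^x_t\|_1},
\]
with $C$ independent of $r$ and $s$. As $r\to0$ with $s$ fixed, $V_0\to w(x)$. Hence \eqref{key} yields
\[
\limsup_{r\to0}v^r(x)\le w(x)+C\sup_{t,b}\E^b\big[|v^s-w|(\X^x_t)\,e^{C\|\X^x_t\|_1}\big].
\]
Let $s\to0$ along the sequence that defines $w$. By Lemma \ref{curve}(i), $\limsup_{r\to0}v^r\le w$. This holds for every cluster point $w$, so there is only one, and $v^r\to w$.

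\step{4}{Proof of (a).}
For a Lipschitz function $h:\LL\to\R$ put $J(h)=\limsup_{t\to\infty}\sup_b\E^bh(\X^0_t)$. Let $\phi,\psi\in\mathcal C$ and $M_T=\max(S_T\phi-S_T\psi)$. These functions are $2L$-Lipschitz. Since $\|\X^x_t-\X^0_t\|_1=\int_t^\infty|x|\to0$, \eqref{sg2} gives
\begin{equation}\label{Jb}
\Lambda:=\sup_{x\in\LL}\,\limsup_{t\to\infty}M_t(x)\le J(M_T)\qquad\text{for every }T\ge0 .
\end{equation}
Exchanging $\phi$ and $\psi$ shows that $\Lambda>-\infty$.

We claim that $M_T\to\Lambda$ on $\Sigma$. Since $(M_T-\Lambda)^+\to0$ pointwise, Lemma \ref{curve}(i) gives $J((M_T-\Lambda)^+)\to0$. Suppose that $M_{T_n}(x)\le\Lambda-2\eta$ for some $x\in\Sigma$, $\eta>0$ and $T_n\to\infty$. Then $M_{T_n}\le\Lambda-\eta$ on a fixed ball around $x$. By Lemma \ref{curve}(ii), $J(M_{T_n})\le\Lambda-c\eta+o(1)$ for some $c>0$. This contradicts \eqref{Jb} and proves the claim.

Let $\phi_T=S_T\xi$. Comparison with a fixed point $w$ from Step 2 shows that $\phi_T(x)$ is bounded in $T$ for each $x$. By the claim and Lemma \ref{rigid}, $\phi_{T+h}-\phi_T\to0$ on $\Sigma$ for every $h$.

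Choose $T_n\to\infty$ such that $\phi_{T_n}$ converges pointwise to some $\psi\in\mathcal C$. By \eqref{sg2}, $S_h\phi_{T_n}\to S_h\psi$. So $S_h\psi=\psi$ on $\Sigma$, and $\psi(\X)$ is a stationary solution. Finally, for $x\in\Sigma$, \eqref{Jb} gives
\[
\limsup_{T\to\infty}|\phi_T(x)-\psi(x)|=\limsup_{T\to\infty}|S_T\phi_{T_n}(x)-S_T\psi(x)|\le J(|\phi_{T_n}-\psi|).
\]
The right side tends to $0$ as $n\to\infty$, by Lemma \ref{curve}(i).
\end{proof}

\begin{remark}
The convexity condition in Theorem \ref{thmC}(b) cannot be dropped. Take $m=2$, $d=k=1$, $G(t)=e^{-t}$ and $g_{12}=g_{21}=2$. Let $F_1=x+\varphi(z)$ and $F_2=x$, where $\varphi(z)=(1-z)\sin\log|1-z|$ is Lipschitz. Direct substitution gives $K=0$, $Y^{r,2}=X/(1+r)$ and
\[
Y^{r,1}-Y^{r,2}=\frac1{1+r}\,\sin\log\frac r{1+r},
\]
which has no limit as $r\to0$. The long horizon limit exists for these data, by part (a).
\end{remark}

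\begin{remark}
Theorem \ref{thmA} fails if $f$ may depend on $z$, even linearly. Take $d=1$ and $T_n=n!$. Let $N$ be the largest $n\ge1$ with $B_0-B_{-T_n}>T_n/2$, and $N=0$ if there is none. It is finite by the Borel--Cantelli lemma. Let $h_t=(-1)^N\circ\theta_t$ and $f_i(t,y,z)=h_t+z$ for all $i$. Then, with $b\equiv1$,
\[
r\,\E Y^{r,i}_0=\int_0^\infty re^{-rt}\,\E^bh_t\,dt .
\]
Under $\Pb^b$, the increment $B_t-B_{t-T_l}$ is Gaussian with mean $t\wedge T_l$ and variance $T_l$. So $\E^bh_t-(-1)^n\to0$ as $n\to\infty$, uniformly for $t\in[T_n,T_{n+1}/4]$. Along $r=(T_nT_{n+1})^{-1/2}$, the quantity $r\,\E Y^{r,i}_0$ has the two cluster points $\pm1$. Some restriction on the memory of the environment, such as [H4], is therefore needed.
\end{remark}

\end{document}
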